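\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\title{\huge Exact Basin of Self-Synchronization for the 3D LIP and a Criterion for Self-Stabilization by Small Vertical Oscillations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Under a discrete invariant gait, the 3D Linear Inverted Pendulum (LIP) starts every step at the same position relative to the stance foot and changes support on a circle or an ellipse centered at that foot. For suitable parameters its sagittal and frontal oscillations are known to synchronize near a periodic gait, while its speed is only neutrally stable. This paper makes the analysis global. On each energy level the step-to-step map is shown to be a normalized linear map. This yields a complete list of the motions that never fall and the exact basin of self-synchronization. In the circular case, if the nominal step is wider than it is long, every motion that never falls synchronizes. The result is then applied to a point-mass biped whose height has a small, fore-aft symmetric oscillation with a correction for velocity continuity. For sufficiently small amplitude, and outside a borderline case, an explicit sign condition decides whether a self-synchronizing LIP gait becomes exponentially stable. When it does, any compact subset of an explicit region is attracted once the amplitude is small enough. In this model a downward velocity at the change of support is neither necessary nor sufficient for stability.
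\end{abstract}

\section{Introduction}
The 3D LIP \cite{kajita} underlies many walking controllers. Several of them choose the foot placement from the measured velocity \cite{koolen,xiong}. Razavi, Bloch, Chevallereau and Grizzle \cite{razavi14} found a stabilizing mechanism that uses positions alone. In their $(x_0,y_0)$-invariant gait the mass starts each step at $(-x_0,y_0)$ and changes support when it returns to the circle through that point. By linearizing the Poincar\'e map they showed that a small mismatch between the sagittal and frontal oscillations decays if $y_0>x_0$, and that the kinetic energy is neutrally stable. The same authors later extended this self-synchronization to symmetric hybrid systems, and showed that asymmetries such as impact losses can make the neutral orbits asymptotically stable \cite{razavi17}. Chevallereau et al.\ \cite{chev18} carried out the local analysis for elliptic switching curves, and Luo et al.\ \cite{luo18} treated linear and velocity-dependent switching conditions. For the Variable Length Inverted Pendulum (VLIP), a numerical study in \cite{chev18} led to the rule that self-synchronization, combined with a downward velocity of the mass at the change of support, gives a stable gait; see also \cite{luo19}. The rule is modeled on a theorem for planar bipeds \cite{westervelt}. To our knowledge, the analytical results on self-synchronization are all local, and the rule for the VLIP has only numerical support. Regions of attraction of walking gaits are usually estimated by computation, as in \cite{manchester}.

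This paper has two main results. The first, Proposition~\ref{prop:global}, determines the fate of every initial velocity of the 3D LIP, for the circle of \cite{razavi14} and the ellipses of \cite{chev18}. It gives the basin of self-synchronization by four explicit inequalities, and a nonlinear synchronization measure for which the linearized law of \cite{razavi14} holds exactly on the whole basin. The second, Proposition~\ref{prop:vlip}, removes the neutral direction. For a class of VLIP gaits with vertical oscillations of sufficiently small amplitude, it computes the critical eigenvalue to first order. When this eigenvalue moves into the unit disc, it proves convergence from any prescribed compact subset of an explicit region, for initial vertical velocities of the order of the amplitude. Within this class, the rule of \cite{chev18} is proved in one range of parameters and is reversed in another.

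Section~\ref{sec:lip} solves the step-to-step dynamics of the 3D LIP and derives the global result. Section~\ref{sec:vlip} introduces the VLIP, reduces its stability to a scalar energy balance, and works out an example. Section~\ref{sec:conclusion} summarizes the results and their limits.

\section{Discrete Invariance and Global Self-Synchronization of the 3D LIP}
\label{sec:lip}
In this section we compute the Poincar\'e map of the 3D LIP in closed form and classify its orbits. A unit point mass on massless legs moves at constant height $z_0$. Its horizontal position relative to the stance foot satisfies $\ddot x=\omega^2x$ and $\ddot y=\omega^2y$, where $\omega=\sqrt{g/z_0}$. Fix $x_0,y_0>0$, put $p=(X,Y)=(x/x_0,y/y_0)$, and measure time in units of $1/\omega$. Then
\[
\ddot p=p .
\]
Let $p_0=(-1,1)$ and $R=\operatorname{diag}(1,-1)$. For a parameter $C>0$, vectors in the plane are measured by
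\[
\langle a,a'\rangle=a_1a_1'+Ca_2a_2',\qquad |a|^2=\langle a,a\rangle .
\]

\begin{definition}[Discrete Invariant Gait \cite{razavi14,chev18}]
Let $v=(u,w)$ be the velocity just before a change of support. The next step starts from $p(0)=p_0$, $\dot p(0)=Rv$. It ends at the first time $T>0$ at which
\[
|p(T)|^2=1+C .
\]
We write $p^-=(X^-,Y^-)=p(T)$ and $P(v)=\dot p(T)$. If there is no such $T$, the biped \emph{falls}. If $v_n=P^n(v_0)$ is defined for all $n\ge0$, we say that $v_0$ starts an \emph{infinite walk}.
\end{definition}

The matrix $R$ accounts for the reversal of the lateral axis when the stance leg changes. The position at the end of a step has no effect on the next step, so $P$ determines the full Poincar\'e map. Throughout, we write
\[
e=|v|^2=u^2+Cw^2,\qquad \ell(v)=u+Cw,
\]
and call $e$ the \emph{energy}.

\begin{remark}
\label{rem:units}
The gait of \cite{razavi14} is the case $C=y_0^2/x_0^2$. There $e=2K_0/(\omega^2x_0^2)$, where $K_0$ is the kinetic energy at the start of the step. Thus $C>1$ means $y_0>x_0$, and $e>2\sqrt C$ means $K_0>\omega^2x_0y_0$. The synchronization measure of \cite{razavi14} is $L=\omega^2x_0y_0(1-uw)$. Accordingly, we call a step \emph{synchronized} if $uw=1$.
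\end{remark}

The conservation of $e$ in the next proposition is from \cite{razavi14}. The new point is that on a level of $e$ the map $P$ is linear up to a positive factor.

\begin{proposition}
\label{prop:map}
The domain of $P$ is
\[
\mathcal D=\{v:\ell(v)>0,\ v\ne(1,1)\}.
\]
On $\mathcal D$ the map $P$ is smooth, preserves $e$, and is given by
\begin{gather}
P(v)=\sqrt e\,\frac{A_ev}{|A_ev|},\label{eq:P}\\
A_e=(C-1)I+B_e,\qquad
B_e=\begin{pmatrix}e&-2C\\2&-e\end{pmatrix}.\nonumber
\end{gather}
A velocity $v_0$ of energy $e$ starts an infinite walk if and only if
\begin{equation}
\ell_n:=\ell(A_e^nv_0)>0\quad\text{for all }n\ge0 .
\label{eq:positive}
\end{equation}
In that case $v_n$ is a positive multiple of $A_e^nv_0$.
\end{proposition}

\begin{proof}
Put $\ell=\ell(v)=-\langle p_0,Rv\rangle$ and $a=1+C+e$. The solution is $p(t)=p_0\cosh t+Rv\sinh t$. Hence $s(t)=|p(t)|^2-(1+C)$ equals
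\begin{equation}
s(t)=\sinh t\,(a\sinh t-2\ell\cosh t).
\label{eq:s}
\end{equation}
This function has a positive zero if and only if $0<2\ell<a$. Since $a-2\ell=|p_0+Rv|^2$, that condition says $v\in\mathcal D$. The zero $T$ is unique, and with $N=\sqrt{a^2-4\ell^2}$ we have $\cosh T=a/N$ and $\sinh T=2\ell/N$. Therefore
\begin{equation}
p^-=\frac{ap_0+2\ell Rv}{N},\qquad P(v)=\frac{2\ell p_0+aRv}{N}.
\label{eq:exit}
\end{equation}
The last numerator is
\[
\big((e+C-1)u-2Cw,\ 2u+(C-1-e)w\big)=A_ev .
\]
The quantity $|\dot p|^2-|p|^2$ is constant during the step, so $|P(v)|^2=e$. This proves (\ref{eq:P}). For later use, (\ref{eq:s}) also gives
\begin{equation}
\dot s(0)=-2\ell,\quad \dot s(T)=2\ell,\quad s<0\text{ on }(0,T).
\label{eq:transversal}
\end{equation}

By induction, $v_n$ is a positive multiple of $A_e^nv_0$ as long as it is defined, so (\ref{eq:positive}) is necessary. Conversely, assume (\ref{eq:positive}) and let $v_n$ be defined. Then $\ell(v_n)>0$. If $v_n=(1,1)$, then $e=1+C$ and $A_ev_n=0$, which contradicts $\ell_{n+1}>0$. Thus $v_n\in\mathcal D$, and $v_{n+1}$ is defined.
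\end{proof}

The spectrum of $A_e$ can be read from the identity
\begin{equation}
B_e^2=(e^2-4C)I .
\label{eq:B2}
\end{equation}
For $e>2\sqrt C$ put $\Delta=\sqrt{e^2-4C}$ and
\begin{align*}
m_1&=\frac{e-\Delta}{2C},& \mu_1&=C-1+\Delta,\\
m_2&=\frac{e+\Delta}{2C},& \mu_2&=C-1-\Delta .
\end{align*}
The numbers $0<m_1<m_2$ are the roots of $Cm^2-em+1$, and $(1,m_i)$ is an eigenvector of $A_e$ with eigenvalue $\mu_i$. The multiples
\[
v^*(e)=(m_1^{-1/2},m_1^{1/2}),\quad v^\dagger(e)=(m_2^{-1/2},m_2^{1/2})
\]
are the two velocities of energy $e$ with $u>0$ and $uw=1$.

\begin{definition}
On $\mathcal H=\{v:e>2\sqrt C,\ w<m_2u\}$, the \emph{nonlinear synchronization measure} is
\[
\Lambda(v)=\frac{w-m_1u}{m_2u-w},
\]
where $m_1$ and $m_2$ are evaluated at $e=|v|^2$.
\end{definition}

Since $(w-m_1u)(m_2u-w)=e(uw-1)/C$, the measure $\Lambda$ is a nonvanishing multiple of $L$ on $\mathcal H$. The map $v\mapsto(e,\Lambda)$ is a diffeomorphism from $\mathcal H$ onto $(2\sqrt C,\infty)\times\R$, with inverse
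\[
V(e,\Lambda)=\sqrt e\,\frac{(1,m_1)+\Lambda(1,m_2)}{|(1,m_1)+\Lambda(1,m_2)|}.
\]
In these coordinates the gait can be solved explicitly.

\begin{proposition}[Global Self-Synchronization]
\label{prop:global}
For $C>1$, let $\mathcal B$ be the open set of velocities satisfying
\begin{gather*}
e>2\sqrt C,\qquad w<m_2u,\qquad u+Cw>0,\\
(e+3C-1)u+C(C-3-e)w>0,
\end{gather*}
and for $e>2\sqrt C$ let
\begin{equation}
\lambda=\lambda(e)=\frac{\Delta-(C-1)}{\Delta+(C-1)}\in(-1,1).
\label{eq:lambda}
\end{equation}
\begin{enumerate}[(i)]
\item If $C>1$, every $v_0\in\mathcal B$ starts an infinite walk, which stays in $\mathcal B$ and satisfies
\begin{equation}
v_n=V\big(e,(-\lambda)^n\Lambda(v_0)\big).
\label{eq:solution}
\end{equation}
Thus $\Lambda(v_{n+1})=-\lambda\Lambda(v_n)$ exactly, and $v_n\to v^*(e)$ exponentially.
\item If $C>1$, there are exactly two other kinds of infinite walk. The first are the fixed points $v^\dagger(e)$ with $2\sqrt C<e<1+C$. Each is repelling on its energy level, with multiplier $-1/\lambda>1$. The second start from
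\[
e=2\sqrt C,\quad \ell(v_0)>0,\quad \sqrt C\,w_0\le u_0 .
\]
They converge to the synchronized velocity $(C^{1/4},C^{-1/4})$ with error $O(1/n)$.
\item If $C=1$, every infinite walk satisfies $v_{n+2}=v_n$. If $C<1$, the only infinite walks are the fixed points $v^*(e)$ with $e>1+C$.
\end{enumerate}
In particular, for $C>1$ every infinite walk converges to a synchronized periodic gait. For $C\le1$ no nonconstant walk does.
\end{proposition}

\begin{proof}
We test (\ref{eq:positive}) according to the sign of $e^2-4C$.

\textit{Step 1.} Let $e<2\sqrt C$. By (\ref{eq:B2}), the eigenvalues of $A_e$ are $\mu\exp(\pm i\vartheta)$ with $\mu>0$ and $0<\vartheta<\pi$. Hence $\ell_n=a\mu^n\cos(n\vartheta+\vartheta_0)$ for some $a\ge0$ and $\vartheta_0$. An angle that advances by $\vartheta<\pi$ cannot jump over an interval of length $\pi$. So $\ell_n\le0$ for some $n$, and there is no infinite walk.

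\textit{Step 2.} Let $e=2\sqrt C$. Then $B_e^2=0$ and
\[
B_ev_0=2(u_0-\sqrt C\,w_0)\,(\sqrt C,1).
\]
If $C=1$, then $\ell_2=0$. If $C\ne1$, then
\begin{equation}
A_e^nv_0=(C-1)^n\Big(v_0+\frac{n}{C-1}B_ev_0\Big).
\label{eq:jordan}
\end{equation}
For $C<1$, the sequence $\ell_n$ is an alternating sequence times an affine function of $n$, so (\ref{eq:positive}) fails. For $C>1$, it holds exactly when $\ell(v_0)>0$ and $u_0\ge\sqrt C\,w_0$. In that case the direction of (\ref{eq:jordan}) differs from that of $(\sqrt C,1)$ by $O(1/n)$. This gives the second kind of walk in (ii).

\textit{Step 3.} Let $e>2\sqrt C$. Write $v_0=c_1(1,m_1)+c_2(1,m_2)$, where
\[
c_1=\frac{m_2u_0-w_0}{m_2-m_1},\qquad c_2=\frac{w_0-m_1u_0}{m_2-m_1}.
\]
Then
\begin{equation}
\ell_n=c_1(1+Cm_1)\mu_1^n+c_2(1+Cm_2)\mu_2^n .
\label{eq:elln}
\end{equation}
Suppose $C>1$. Then $\mu_1>|\mu_2|$ and $\mu_2/\mu_1=-\lambda$, so
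\begin{equation}
\mu_1^{-n}A_e^nv_0=c_1(1,m_1)+(-\lambda)^nc_2(1,m_2).
\label{eq:convex}
\end{equation}
The number $(-\lambda)^n$ lies in the convex hull of $\{0,1,-\lambda\}$. Hence (\ref{eq:convex}) is a convex combination of the three vectors
\begin{equation}
c_1(1,m_1),\qquad v_0,\qquad \mu_1^{-1}A_ev_0 .
\label{eq:three}
\end{equation}
The last three inequalities defining $\mathcal B$ say that $\ell$ is positive on these three vectors. So every $v_0\in\mathcal B$ satisfies (\ref{eq:positive}). Since $\Lambda(v_0)=c_2/c_1$, equation (\ref{eq:convex}) gives (\ref{eq:solution}). Each $v_n$ lies in $\mathcal H$, and $\ell_n,\ell_{n+1}>0$, so $v_n\in\mathcal B$. This proves (i).

Conversely, (\ref{eq:positive}) and (\ref{eq:elln}) force $c_1\ge0$. If $c_1>0$, then $v_0\in\mathcal B$. If $c_1=0$, then (\ref{eq:positive}) holds exactly when $v_0=v^\dagger(e)$ and $\mu_2>0$, and the latter means $e<1+C$. Near such a point, $c_1/c_2$ is a coordinate on the energy level, and $P$ multiplies it by $\mu_1/\mu_2=-1/\lambda>1$. This completes (ii).

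\textit{Step 4.} Let $e>2\sqrt C$ and $C\le1$. If $C=1$, then $A_e^2=\Delta^2I$, so $v_{n+2}=v_n$. If $C<1$, then $\mu_2<-|\mu_1|$. By (\ref{eq:elln}), condition (\ref{eq:positive}) then holds exactly when $c_2=0$, $c_1>0$ and $\mu_1>0$. These conditions say that $v_0=v^*(e)$ and $e>1+C$. Together with Steps 1 and 2, this proves (iii).
\end{proof}

\begin{remark}
Under the substitutions of Remark~\ref{rem:units}, (\ref{eq:lambda}) is the constant in \cite[Proposition 9]{razavi14}, which states that $L_1/L_0\to-\lambda$ as $L_0\to0$. The computation there is made on the branch $v^*$. Part (ii) shows that this choice matters, because $L$ also vanishes on the repelling branch $v^\dagger$. Part (i) needs no smallness of $L_0$. For example, if $y_0>x_0$, a biped launched straight ahead ($w_0=0$) synchronizes exponentially whenever $K_0>\omega^2x_0y_0$. If $K_0<\omega^2x_0y_0$, it falls whatever its initial direction.
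\end{remark}

The domain $\mathcal D$ includes steps in which the mass turns back or crosses to the other side of the stance foot. We next identify the walks that avoid such steps.

\begin{definition}
A step is \emph{forward} if $v$ lies in the open set
\[
\mathcal W=\{v\in\mathcal D:u>1,\ -1<w<1,\ X^->0\}.
\]
\end{definition}

The conditions on $u$ and $w$ are the sign conditions on the orbital energies used in \cite{razavi14}, and they give $\dot X>0$ and $Y>0$ throughout the step. The last condition says that the step ends with the mass ahead of the foot. By (\ref{eq:exit}), it reads
\begin{equation}
u^2+2Cuw-Cw^2>1+C .
\label{eq:ahead}
\end{equation}

\begin{corollary}
\label{cor:forward}
Let $C>1$ and $v_0\in\mathcal B$. If the first two steps are forward, then all steps are forward. Thus the open set
\[
\mathcal B_f=\mathcal B\cap\mathcal W\cap P^{-1}(\mathcal W)
\]
is mapped into itself by $P$. It contains $v^*(e)$ for every $e>2\sqrt C$, and the step from $v^*(e)$ ends at $p^-=(1,1)$.
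\end{corollary}

\begin{proof}
Since $m_1<1/\sqrt C<1$, the fixed point $v^*(e)\in\mathcal B$ has $u>1>w>0$. Conservation of $\dot X^2-X^2$ and $\dot Y^2-Y^2$ gives $(X^-)^2=(Y^-)^2=1$. As $\dot X>0$ and $Y>0$, we get $p^-=(1,1)$. Hence $v^*(e)\in\mathcal B_f$.

Fix $e$, and parametrize the velocities with $u>0$ by $(u,\sqrt C\,w)=\sqrt e\,(\cos\theta,\sin\theta)$, $|\theta|<\pi/2$. Each of the conditions $u>1$, $-1<w<1$ and $\ell(v)>0$ defines an interval of $\theta$. With $\theta_0=\arctan\sqrt C$, condition (\ref{eq:ahead}) becomes
\[
\cos(2\theta-\theta_0)>\sqrt{1+C}/e .
\]
This also defines an interval, because $2\theta-\theta_0\in(-3\pi/2,\pi)$. So the positive multiples of the points of $\mathcal W$ of energy $e$ form a convex cone. If $v_0\in\mathcal B_f$, the cone contains the vectors (\ref{eq:three}). It then contains (\ref{eq:convex}), so $v_n\in\mathcal W$ for all $n$.
\end{proof}

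\section{The 3D Variable Length Inverted Pendulum}
\label{sec:vlip}
Since $e$ is conserved, the 3D LIP cannot recover its speed after a disturbance. In this section we let the height vary slightly and determine when the speed is stabilized as well. The global coordinates $(e,\Lambda)$ let us follow motions that start far from the periodic gait. We assume $C>1$ throughout.

\subsection{Configuration}
The legs are massless and telescopic, and the stance leg imposes the normalized height $Z=z/z_0$ as a function of $p$. Following the construction of \cite{chev18}, we shift the ellipse along the sagittal axis, make the height depend on the switching function, and add a correction early in the step to keep the velocity continuous. Let $\eps$ be the amplitude parameter and let $c\in\R$. The switching function is
\[
S_\eps(p)=|p|^2-(1+C)-2\eps c\,(X+1).
\]
Its zero set is an ellipse through $p_0$ centered at $(\eps c,0)$.

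\begin{definition}
\label{def:height}
The \emph{height constraint} is
\[
Z=1+\eps\zeta,\qquad \zeta=-b(p)S_\eps(p)+k\varphi(X),
\]
where $k$ is constant during each step and the following hold.
\begin{enumerate}[(i)]
\item The function $b:\R^2\to\R$ is smooth and even in $X$.
\item The function $\varphi$ is $C^1$, is a polynomial for $X\le0$, and vanishes for $X\ge0$. Moreover, $\varphi(-1)=0$ and $\varphi'(-1)=1$.
\end{enumerate}
We put $b_0=b(1,1)$ and $J=-\int_{-1}^0X\varphi(X)\,dX$.
\end{definition}

\subsection{Equations of Motion}
Let $\sigma=Z\dot p-\dot Zp$. The balance of angular momentum about the stance foot is $\dot\sigma=p$ (see \cite{chev18}), that is,
\begin{equation}
\ddot p=\frac{1+\ddot Z}{Z}\,p .
\label{eq:vlip}
\end{equation}
The state just before a change of support is $(v,\eta)$, where $\dot p=v$ and $\dot Z=\eps\eta$. The velocity of the mass is continuous, so the next step starts with $p=p_0$, $\dot p=Rv$ and $\dot\zeta=\eta$. This determines
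\begin{equation}
k=\frac{\eta-2b_0\,(\ell(v)+\eps cu)}{u}.
\label{eq:k}
\end{equation}
The step ends at the first $T>0$ with $S_\eps(p(T))=0$. We call it \emph{feasible} if $X(T)>0$ and, throughout the step,
\[
\dot X>0,\quad Y>0,\quad Z>0,\quad 1+\ddot Z>0 .
\]
The last inequality says that the leg pushes on the ground. A feasible step begins and ends at $Z=1$. On feasible steps the Poincar\'e map is
\[
F_\eps(v,\eta)=\big(\dot p(T),\dot\zeta(T)\big).
\]

\begin{lemma}
\label{lem:smooth}
The map $(v,\eta,\eps)\mapsto F_\eps(v,\eta)$ is defined and smooth on an open neighborhood of $\mathcal W\times\R\times\{0\}$, and
\[
F_0(v,\eta)=(P(v),h(v)),\qquad h(v)=-2b(p^-)\ell(v).
\]
\end{lemma}

\begin{proof}
We have $\sigma=(ZI-p\,\nabla Z^{\top})\dot p$, where $\nabla Z$ is the column of partial derivatives. The matrix is $I+O(\eps)$ on compact sets and is continuous across $X=0$. On either side of $X=0$, the equations for $(p,\sigma)$ are therefore restrictions of systems that are smooth in $(p,\sigma,k,\eps)$. By (\ref{eq:k}), $k$ is smooth in $(v,\eta,\eps)$.

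For $\eps=0$ and $v\in\mathcal W$ the solution is that of the LIP. It crosses $X=0$ once, transversally, before time $T$. By (\ref{eq:transversal}), the switching function has simple zeros at $0$ and $T$ and is negative between them. For nearby data the zero at $t=0$ stays fixed. By the implicit function theorem, the crossing time of $X=0$ and the zero near $T$ vary smoothly, and no other zero appears between $0$ and $T$. Feasibility persists because its inequalities are strict and $\ddot Z=O(\eps)$ on each piece. Finally, at $\eps=0$ we have $\dot\zeta(T)=-b(p^-)\dot s(T)=h(v)$.
\end{proof}

\subsection{Reduction to an Energy Balance}
The map $F_0$ has the curve of fixed points
\[
\chi(e)=\big(v^*(e),h(v^*(e))\big),\qquad e>2\sqrt C .
\]
We also label these points by the squared forward velocity $U=1/m_1$. The relation $e=U+C/U$ is an increasing diffeomorphism from $U>\sqrt C$ onto $e>2\sqrt C$.

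On $\mathcal H\times\R$ we use the coordinates $(e,\xi)$, where
\[
\xi=\big(\Lambda(v),\ \eta-h(v^*(e))\big).
\]
Since $F_0$ preserves $e$, Lemma~\ref{lem:smooth} shows that near $\{\xi=0,\ \eps=0\}$ the map $F_\eps$ has the form
\begin{equation}
e^+=e+\eps\,\Gamma(e,\xi,\eps),\qquad \xi^+=\Phi(e,\xi,\eps),
\label{eq:normal}
\end{equation}
with $\Gamma$ and $\Phi$ smooth. By Proposition~\ref{prop:global},
\begin{equation}
\Phi(e,0,0)=0,\quad
\Phi_\xi(e,0,0)=\begin{pmatrix}-\lambda(e)&0\\ \star&0\end{pmatrix},
\label{eq:fast}
\end{equation}
where subscripts on $\Gamma$ and $\Phi$ denote partial derivatives. The slow drift of the energy is governed by $\bar\Gamma(e)=\Gamma(e,0,0)$, which can be computed in closed form.

\begin{proposition}
\label{prop:drift}
Define
\begin{align*}
G(U)&=(1+C/U)^2\,(U-3J),\\
Q(U)&=U^2-CU+6CJ .
\end{align*}
Then, for $U>\sqrt C$ and $e=U+C/U$,
\begin{align}
\bar\Gamma(e)&=4c-8b_0G(U),\label{eq:drift}\\
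\bar\Gamma'(e)&=-8b_0\,\frac{(U+C)\,Q(U)}{U\,(U^2-C)} .\label{eq:slope}
\end{align}
\end{proposition}

\begin{proof}
\textit{Step 1.} As before, let $s=|p|^2-(1+C)$. By (\ref{eq:vlip}),
\[
\frac{d}{dt}\big(|\dot p|^2-|p|^2\big)=\eps\,\frac{\ddot\zeta-\zeta}{Z}\,\dot s .
\]
Also $s(0)=0$ and $s(T)=2\eps c\,(X(T)+1)$. Integrating, dividing by $\eps$ and letting $\eps\to0$ gives
\[
\Gamma|_{\eps=0}=2c\,(X^-+1)+\int_0^T(\ddot\zeta-\zeta)\,\dot s\,dt,
\]
evaluated along the LIP step. On that step $\ddot s=2|\dot p|^2+2|p|^2$, so $\dddot s=4\dot s$. The function $\zeta$ is $C^1$ and piecewise smooth in $t$, and it vanishes at $0$ and $T$. Two integrations by parts and (\ref{eq:transversal}) yield
\begin{equation}
\begin{split}
\Gamma|_{\eps=0}={}&2c\,(X^-+1)+2\ell(v)\,\big(\eta+h(v)\big)\\
&+3\int_0^T\zeta\,\dot s\,dt .
\end{split}
\label{eq:balance}
\end{equation}

\textit{Step 2.} We evaluate (\ref{eq:balance}) at $\chi(e)$. Put $\nu=1+C/U$. Here $u^2=U$, $uw=1$ and $p^-=(1,1)$, so
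\[
\ell=\nu u,\qquad \eta=h=-2b_0\nu u,\qquad k=-4b_0\nu .
\]
The first two terms of (\ref{eq:balance}) add up to $4c-8b_0\nu^2U$.

From $X=u\sinh t-\cosh t$ and $Y=\cosh t-w\sinh t$ we get $\dot Y=wX$. Since $Y^2-\dot Y^2=1-w^2$, it follows that
\[
Y=\sqrt{1+w^2(X^2-1)},\qquad s=\nu\,(X^2-1).
\]
Use $X\in[-1,1]$ as the variable of integration, so that $\dot s\,dt=2\nu X\,dX$. The part $-bs$ of $\zeta$ is even in $X$ and contributes nothing. Hence
\[
3\int_0^T\zeta\,\dot s\,dt=6k\nu\int_{-1}^0X\varphi\,dX=24\,b_0\nu^2J .
\]
This proves (\ref{eq:drift}). Equation (\ref{eq:slope}) follows from $G'(U)=\nu Q(U)/U^2$ and $de/dU=(U^2-C)/U^2$.
\end{proof}

\subsection{Self-Stabilization}
By (\ref{eq:normal}), fixed points of $F_\eps$ can tend to $\chi(e)$ as $\eps\to0$ only if $\bar\Gamma(e)=0$. The shift $c$ therefore selects the speed, and the slope (\ref{eq:slope}) decides stability. The proof below separates a slow variable from fast ones, which is a classical idea. Related perturbation arguments for legged systems appear in \cite{razavi17,de}.

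\begin{proposition}[Self-Stabilization]
\label{prop:vlip}
Let $C>1$, and let $b$ and $\varphi$ be as in Definition~\ref{def:height}. Choose $U_*>\sqrt C$, and set $e_*=U_*+C/U_*$ and $c=2b_0G(U_*)$. Suppose that
\[
\kappa:=8b_0\,\frac{(U_*+C)\,Q(U_*)}{U_*\,(U_*^2-C)}\ne0 .
\]
\begin{enumerate}[(i)]
\item For all sufficiently small $\eps>0$, the map $F_\eps$ has a fixed point $\chi_\eps=\chi(e_*)+O(\eps)$. One eigenvalue of $DF_\eps(\chi_\eps)$ is
\[
1-\kappa\eps+O(\eps^2),
\]
and the other two tend to $-\lambda(e_*)$ and $0$. Hence the gait is exponentially stable if $b_0Q(U_*)>0$ and unstable if $b_0Q(U_*)<0$.
\item Suppose $\kappa>0$. Let $\mathcal I\subset(2\sqrt C,\infty)$ be the largest open interval that contains $e_*$ and no other zero of (\ref{eq:drift}). For every compact set
\[
\mathcal K\subset\{v\in\mathcal B_f:|v|^2\in\mathcal I\}\times\R
\]
there is $\eps_0>0$ with the following property. For $0<\eps<\eps_0$, every motion starting in $\mathcal K$ takes infinitely many feasible steps, and its states stay in $\mathcal W\times\R$ and converge to $\chi_\eps$.
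\item For almost every $v\in\mathcal W\setminus\mathcal B_f$ and every $\eta$, the orbit of $(v,\eta)$ leaves $\mathcal W\times\R$ for all sufficiently small $\eps>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:drift}, $\bar\Gamma(e_*)=0$ and $\bar\Gamma'(e_*)=-\kappa$.

\textit{Step 1.} For $\eps\ne0$, the fixed points of (\ref{eq:normal}) are the zeros of $(\Gamma,\Phi-\xi)$. At $(e_*,0,0)$, the Jacobian of this function in $(e,\xi)$ is block triangular. Its diagonal blocks $-\kappa$ and $\Phi_\xi-I$ are invertible by (\ref{eq:fast}). The implicit function theorem gives a smooth family $\chi_\eps$. Since $\Phi_e(e,0,0)=0$, the matrix $DF_\eps(\chi_\eps)$ is
\[
\begin{pmatrix}1-\kappa\eps+O(\eps^2)&O(\eps)\\ O(\eps)&\Phi_\xi(e_*,0,0)+O(\eps)\end{pmatrix}.
\]
At $\eps=0$ the eigenvalue $1$ is simple, and its left and right eigenvectors are both the first coordinate vector. Its derivative in $\eps$ is therefore $-\kappa$. Continuity of the other eigenvalues completes (i).

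\textit{Step 2.} Let $\kappa>0$. We construct an invariant tube around the curve $\chi$. Choose a compact interval $\mathcal I_1\subset\mathcal I$ whose interior contains $e_*$ and all energies occurring in $\mathcal K$. Choose $\mathcal I_0=[e_*-r,e_*+r]\subset\mathcal I_1$, with $r>0$, on which $\bar\Gamma'<-\kappa/2$. On $\mathcal I$, the function $\bar\Gamma$ has the sign of $e_*-e$.

By (\ref{eq:fast}), there are $\delta>0$ and $\beta<1$ such that $\|\Phi_\xi(e,0,0)\|<\beta$ on $\mathcal I_1$, in the operator norm induced by $\|\xi\|=|\xi_1|+\delta|\xi_2|$. Put
\[
\mathcal T_j=\mathcal I_j\times\{\|\xi\|\le\rho\},\qquad j=0,1 .
\]
For small $\rho$ these sets lie in $\mathcal B_f\times\R$. By compactness and (\ref{eq:fast}), there are constants $M,d>0$ such that, for all sufficiently small $\rho,\eps>0$, the following bounds hold on $\mathcal T_1$:
\begin{gather*}
|\Gamma|,\ |\Gamma_e|,\ \|\Gamma_\xi\|\le M,\qquad \|\Phi_\xi\|\le\beta,\\
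\|\Phi(e,0,\eps)\|\le M\eps,\qquad \|\Phi_e\|\le M(\rho+\eps),\\
\Gamma_e\le-\kappa/2\quad\text{if }|e-e_*|\le r,\\
\operatorname{sign}(e_*-e)\,\Gamma\ge d\quad\text{if }|e-e_*|\ge r .
\end{gather*}
Let $M_1=2M/(1-\beta)$. Fix $\rho$ so small that also $2MM_1\rho\le\kappa/4$. Then take $\eps\le\rho$ so small that
\[
M\eps<\min\{1,r,(1-\beta)\rho\},\qquad \kappa\eps\le2(1-\beta).
\]

On $\mathcal T_1$ we have $\|\xi^+\|\le\beta\rho+M\eps\le\rho$. For fixed $\xi$, the map $e\mapsto e^+$ is increasing and moves the endpoints of $\mathcal I_0$ and $\mathcal I_1$ inward. Thus $F_\eps$ maps each of $\mathcal T_0$ and $\mathcal T_1$ into itself. On $\mathcal T_1\setminus\mathcal T_0$, each step moves $e$ toward $e_*$ by at least $d\eps$ and by less than $r$. Hence every orbit in $\mathcal T_1$ enters $\mathcal T_0$.

\textit{Step 3.} On $\mathcal T_0$, give a tangent vector $(\hat e,\hat\xi)$ the norm $|\hat e|+\eps M_1\|\hat\xi\|$. Its image under $DF_\eps$ has norm at most
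\begin{align*}
&\big(1-\tfrac12\kappa\eps+\eps MM_1(\rho+\eps)\big)|\hat e|
+\eps(M+\beta M_1)\|\hat\xi\|\\
&\quad\le\big(1-\tfrac14\kappa\eps\big)|\hat e|+\tfrac12(1+\beta)\,\eps M_1\|\hat\xi\|\\
&\quad\le\big(1-\tfrac14\kappa\eps\big)\big(|\hat e|+\eps M_1\|\hat\xi\|\big).
\end{align*}
Since $\mathcal T_0$ is convex, $F_\eps$ is a contraction of $\mathcal T_0$. For small $\eps$ this set contains $\chi_\eps$. So every orbit in $\mathcal T_1$ converges to $\chi_\eps$.

\textit{Step 4.} Under $F_0$, an orbit starting in $\mathcal K$ has constant energy, satisfies (\ref{eq:solution}), and has $\eta_{n+1}=h(v_n)$. Hence $\xi_n\to0$ uniformly on $\mathcal K$, and there is $n_0$ such that $F_0^{n_0}(\mathcal K)$ lies in the interior of $\mathcal T_1$. By Corollary~\ref{cor:forward}, the compact sets $F_0^n(\mathcal K)$, $n\le n_0$, lie in $\mathcal W\times\R$. By Lemma~\ref{lem:smooth}, for small $\eps$ the first $n_0$ steps from $\mathcal K$ are feasible, have states in $\mathcal W\times\R$, and end in $\mathcal T_1$. With Steps 2 and 3, this proves (ii).

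\textit{Step 5.} Let $v_0\in\mathcal W\setminus\mathcal B_f$ lie off the curves $uw=1$ and $e=2\sqrt C$. If its LIP orbit stayed in $\mathcal W$, Proposition~\ref{prop:global} would give $v_0\in\mathcal B$, and then $v_0\in\mathcal B_f$. So there is a first $n$ with $v_n\notin\mathcal W$.

The boundary of $\mathcal W$ is contained in four lines and a hyperbola, so it meets each energy level in finitely many points. Since $\det A_e=(1+C)^2-e^2$, the map $P$ is injective on each level $e\ne1+C$. On such a level only countably many initial velocities ever reach $\partial\mathcal W$. By Fubini's theorem, $v_n$ lies outside the closure of $\mathcal W$ for almost every $v_0$ under consideration. By Lemma~\ref{lem:smooth}, this persists for small $\eps$, which proves (iii).
\end{proof}

\subsection{Example: A Cubic Correction}
On the gait $\chi_\eps$, the vertical velocity at the change of support is $-2\eps b_0\ell(v^*(e_*))+O(\eps^2)$. It points downward if $b_0>0$ and upward if $b_0<0$. We compare Proposition~\ref{prop:vlip} with the rule of \cite{chev18} for the correction of lowest degree,
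\begin{equation}
\varphi(X)=X^2(X+1)\quad(X\le0),\qquad J=\tfrac1{20}.
\label{eq:cubic}
\end{equation}

\begin{corollary}
\label{cor:cubic}
Let $C>1$, $U_*>\sqrt C$ and $c=2b_0G(U_*)$, with $\varphi$ given by (\ref{eq:cubic}).
\begin{enumerate}[(i)]
\item Suppose $b_0>0$, and either $C\le1.69$ or $U_*\ge C^{3/2}$. Then $\kappa>0$ and $\mathcal I=(2\sqrt C,\infty)$. Thus the gait is exponentially stable and attracts any given compact subset of $\mathcal B_f\times\R$ once $\eps>0$ is small enough.
\item Suppose $C>1.69$. Then the interval
\[
\sqrt C<U_*<\tfrac12\Big(C+\sqrt{C^2-6C/5}\Big)
\]
is nonempty. For $U_*$ in it and small $\eps>0$, the gait is unstable if $b_0>0$ and exponentially stable if $b_0<0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $Q(U)=U^2-CU+0.3\,C$, so $Q(\sqrt C)=C(1.3-\sqrt C)$. If $C>1.69$, then $\sqrt C$ lies strictly between the roots of $Q$, and (ii) follows from Proposition~\ref{prop:vlip}(i).

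If $C\le1.69$, then $Q(\sqrt C)\ge0$, and $Q'(U)=2U-C>0$ for $U\ge\sqrt C$. Hence $Q>0$ and $G$ is strictly increasing on $(\sqrt C,\infty)$, which gives (i) in this case.

Finally, let $U_*\ge C^{3/2}$. Since $Q(U)>0$ for $U\ge C$, we have $\kappa>0$ and $G(U)>G(U_*)$ for $U>U_*$. For $\sqrt C<U<U_*$, write
\[
G(U)=\Big(U+2C+\frac{C^2}{U}\Big)\Big(1-\frac{3}{20\,U}\Big).
\]
Both factors are positive and smaller than their values at $U_*$, the first because $UU_*>C^2$. So $G(U)<G(U_*)$, and $e_*$ is the only zero of $\bar\Gamma$.
\end{proof}

For instance, take $C=4$ and $U_*=3$. The LIP gait is self-synchronizing, with multiplier $-\lambda=2/7$. With $b\equiv1$ the mass moves downward at the change of support, and yet the critical eigenvalue is $1+\frac{168}{25}\eps+O(\eps^2)$.

The reason is visible in (\ref{eq:balance}). Downward velocity removes the energy $8\eps b_0\ell^2$ per step. For a planar biped ($C=0$) we have $\ell=\sqrt U$, so a faster gait loses more. In 3D we have $\ell=\sqrt U+C/\sqrt U$, because a faster synchronized gait has a smaller lateral velocity. For $U<C$ this loss decreases with speed, and it then amplifies a speed error. Corollary~\ref{cor:cubic} concerns the rule of \cite{chev18} as a general principle at small amplitude. It makes no statement about the particular gaits computed there.

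\section{Conclusion}
\label{sec:conclusion}
For circular and elliptic switching curves centered at the stance foot, we solved the step-to-step dynamics of the 3D LIP under a discrete invariant gait. If $C>1$, every motion that never falls synchronizes, and the basin of the attracting gaits is the explicit set $\mathcal B$. If $C\le1$, no nonconstant walk synchronizes. For the VLIP with the height constraints of Definition~\ref{def:height}, $C>1$ and small amplitude, the sign of $b_0Q(U_*)$ decides stability whenever this product is nonzero. In the stable case, convergence holds on any prescribed compact subset of an explicit region once the amplitude is small enough. We have not quantified the admissible amplitude or treated the case $b_0Q(U_*)=0$. Our results concern point-mass models, and they do not prove stability of the 9-DOF biped simulated in \cite{razavi14}.

\end{document}
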